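\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\N{\mathcal{N}}\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}\def\cI{\mathcal{I}}\def\cS{\mathcal{S}}\def\cK{\mathcal{K}}
\def\X{\mathbf{X}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\br{\mathbf{r}}\def\be{\mathbf{e}}\def\bu{\mathbf{u}}\def\bw{\mathbf{w}}
\def\B{\mathbf{B}}\def\J{\mathbf{J}}\def\Q{\mathbf{Q}}\def\1{\mathbf{1}}
\def\btheta{{\boldsymbol\theta}}\def\bphi{{\boldsymbol\varphi}}
\def\beps{{\boldsymbol\varepsilon}}\def\bzeta{{\boldsymbol\zeta}}
\def\bSigma{{\boldsymbol\Sigma}}\def\eps{\varepsilon}\def\d{\mathrm{d}}
\def\DKL{D_{\mathrm{KL}}}\def\op{\mathrm{op}}
\DeclareMathOperator{\Id}{Id}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\diag}{diag}
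\newcommand{\tn}[1]{[\![#1]\!]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Global convergence of gradient flows for empirical Bayes\\ in high-dimensional linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear model with i.i.d.\ random coefficients, the nonparametric maximum likelihood estimator (NPMLE) of the coefficient distribution solves a non-convex problem. Fan, Guan, Shen and Wu proposed a gradient flow for this problem. They proved convergence on a time horizon linear in the dimension, assuming that the objective is convex on the initial sub-level set.

We remove both the convexity assumption and the dependence on dimension. For a class of deterministic designs containing theirs, and noise above a dimension-free threshold, we show that the population objective decreases along every segment leading to the true prior. From any initial prior density bounded away from zero, the flow at time $t$ is then within $O(\log t/t+(\log p/p)^{1/3})$ of the global optimum. We also prove a global guarantee for the discretized single-chain algorithm, and show that the noise threshold must depend on the design. Finally, under the original hypotheses of Fan et al., we obtain a dimension-free time horizon.
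\end{abstract}

\section{Introduction}

Empirical Bayes methods \cite{Robbins} estimate a prior from the same data on which it is later used. When each observation has its own latent parameter, maximum likelihood estimation of the prior is a convex problem. Convexity is lost once a design matrix mixes the parameters, as in the linear model
\begin{equation}\label{eq:model}
\y=\X\btheta+\beps\in\R^n,\qquad \theta_1,\ldots,\theta_p\overset{iid}{\sim}g_*,\qquad \beps\sim\N(0,\sigma^2\Id).
\end{equation}
Here $\X\neq0$ and $\sigma$ are known, and $g_*$ belongs to the set $\cP(M)$ of distributions on $[-M,M]$. Writing $P_g(\y)$ for the marginal density of $\y$ under the prior $g$, an NPMLE is a minimizer of
\[\bar F_n(g)=-\frac1p\log P_g(\y),\qquad\text{and we set}\quad F_{n,*}=\min_{g\in\cP(M)}\bar F_n(g).\]

Fan, Guan, Shen and Wu \cite{FGSW} minimize $\bar F_n$ by a joint gradient flow $(q_t,g_t)$ over posterior and prior for a Gibbs free energy $F_n(q,g)$. They implement it by a single-chain Langevin algorithm called EBflow. Their main convergence result \cite[Theorem 3.10]{FGSW} assumes a uniform log-Sobolev inequality (LSI) for the posterior, which they prove at high noise. It also assumes that $\bar F_n$ is convex on
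\[\cK_n=\{g:\bar F_n(g)\le F_n(q_0,g_0)\}.\]
For a density $h\in\cK_n$, it gives $\bar F_n(g_t)\le\bar F_n(h)+\eps$ at some time
\begin{equation}\label{eq:old}
t\lesssim\eps^{-1}\DKL(h\|g_0)+p\,\eps^{-3.01}\big(F_n(q_0,g_0)-F_{n,*}\big).
\end{equation}
The convexity hypothesis is not verified there beyond the sequence model. The global landscape and the convergence of EBflow itself are the two open problems of \cite[Section 5]{FGSW}.

We make four contributions. The first three hold when $\sigma\ge C_0M\|\X\|_\op/\rho$, where $C_0$ is universal and $\rho$ is a constant of the design.
\begin{enumerate}[1.]
\item The population objective is quasar-convex about $g_*$ on all of $\cP(M)$, for every finite $n,p$. In particular it has no spurious local minimizer (Theorem \ref{thm:landscape}).
\item Our main result, Theorem \ref{thm:main}, is global convergence of the flow with no convexity assumption. With the smoothing parameter recommended in \cite{FGSW}, and with high probability,
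\[\bar F_n(g_t)-F_{n,*}\lesssim\frac{\log t}{t}+\Big(\frac{\log p}{p}\Big)^{1/3}\qquad\text{for all }t\ge2.\]
Above this statistical floor, the horizon $p\,\eps^{-3.01}$ in \eqref{eq:old} becomes $\eps^{-1}\log(1/\eps)$.
\item The discretized single-chain EBflow algorithm also reaches the global optimum, to the same statistical accuracy. The number of iterations depends only on the target error (Theorem \ref{thm:ebflow}).
\item Under exactly the hypotheses of \cite[Theorem 3.10]{FGSW}, the factor $p\,\eps^{-3.01}$ in \eqref{eq:old} can be replaced by a dimension-free power of $1/\eps$ (Theorem \ref{thm:convex}).
\end{enumerate}

Section \ref{sec:method} reviews the method, Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} discusses their limitations. The proofs are in the appendices.

\subsection{Related work}

\noindent{\bf Empirical Bayes in the linear model.} Consistency of the NPMLE was proved in \cite{MSS,FGSW}. Variational estimators are studied in \cite{MSS,LD}, and an estimator based on one-dimensional marginals in \cite{HZ}. Fan, Shen, Wang and Wu \cite{FSWW} give an efficient moment estimator that is consistent for $n\ge p^{1-o(1)}$. They note that no algorithm is known to compute the NPMLE in general. Our design condition is a version of their Assumption 2, and the test statistic in our Lemma \ref{lem:info} is a relative of their Hermite statistics. We do not improve their sample complexity.

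\medskip\noindent{\bf Gradient flows and adaptive Langevin dynamics.} After \cite{FGSW}, the closest results are those of Fan, Ko, Loureiro, Lu and Shen \cite{FKLLS1,FKLLS2}. For parametric priors and designs with i.i.d.\ entries, they show that a single chain converges on a dimension-free horizon to a critical point of the limiting free energy. Our results concern the global optimum, nonparametric priors and deterministic designs, and are non-asymptotic. The global rates in \cite{KLJ,CKPJ} for general latent variable models require joint log-concavity or a functional inequality jointly in prior and posterior. Flows for the sequence model, where $\bar F_n$ is convex, are analyzed in \cite{YWR,GM}.

\medskip\noindent{\bf Likelihood landscapes at high noise.} In finite-dimensional mixture models, the high-noise landscape is governed by successive moment matching problems \cite{KB,FLSWX}. Here infinitely many moments must be handled at one fixed noise level, uniformly in $p$. For quasar-convexity in optimization we refer to \cite{HSS}.

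\subsection{Notational conventions}

The columns of $\X$ are $\x_1,\ldots,\x_p$, with $p\ge2$, and $\xi_p=(\log p/p)^{1/3}$. We write $\N_\tau$ for the law $\N(0,\tau^2)$ and for its density, and $W_1,W_2$ for Wasserstein distances. For a law $q$ on $\R^p$, $\bar q$ is the average of its $p$ marginals. The relative Fisher information is $\cI(q\|\nu)=\int\|\nabla\log(q/\nu)\|^2\d q$. Scalar functions of vectors, and products of two vectors, are taken entrywise. Constants $C,c>0$ are universal unless stated otherwise and may change from line to line. Results of \cite{FGSW} are numbered as in its revised arXiv version.

\section{The gradient flow and the EBflow algorithm}\label{sec:method}

The material in this section is from \cite{FGSW}. Fix $\tau\in(0,\sigma/\|\X\|_\op)$; the value recommended there is
\[\tau_0=\sigma/(\sqrt2\,\|\X\|_\op).\]
Set $\bSigma=\sigma^2\Id-\tau^2\X\X^\top$ and $f_g=\N_\tau*g$. Under the prior $g$, we may write $\y=\X\bphi+\N(0,\bSigma)$ with $\varphi_j\overset{iid}{\sim}f_g$. The posterior of $\bphi$ is $\nu[g]\propto e^{-U_g}$, where
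\[U_g(\bphi)=\tfrac12(\y-\X\bphi)^\top\bSigma^{-1}(\y-\X\bphi)-\sum_{j=1}^p\log f_g(\varphi_j).\]
The Gibbs free energy is
\begin{equation}\label{eq:gibbs}
F_n(q,g)=\bar F_n(g)+\frac1p\DKL(q\|\nu[g])=\frac1p\int(U_g+\log q)\,\d q+\text{constant}.
\end{equation}
For a learning rate $\alpha>0$, the joint flow is
\begin{equation}\label{eq:flow}
\partial_tq_t=\nabla\cdot(q_t\nabla U_{g_t})+\Delta q_t,\qquad
\partial_tg_t=\alpha\,g_t\Big(\N_\tau*\frac{\bar q_t}{f_{g_t}}-1\Big).
\end{equation}

We always take $g_0$ to be a positive density on $[-M,M]$, and $q_0$ a bounded continuous density with all exponential moments finite. Then \eqref{eq:flow} has a unique solution, and the exponential moments of $q_t$ are bounded on finite time intervals \cite[Theorem 3.9]{FGSW}. Define
\[\cE(t)=F_n(q_t,g_t)-F_{n,*}\ge0,\qquad\cI(t)=\frac1p\,\cI(q_t\|\nu[g_t]).\]
By \cite[Lemma B.3 and its proof]{FGSW},
\begin{equation}\label{eq:dissip}
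\cE(t)+\int_s^t\cI(t')\,\d t'\le\cE(s)\qquad\text{for }0\le s\le t.
\end{equation}
Integrating $\partial_t\log g_t$ against any density $h$ on $[-M,M]$ gives the mirror descent bound
\begin{equation}\label{eq:mirror}
\int_0^T\!\!\int\Big(\frac{f_h}{f_{g_t}}-1\Big)\d\bar q_t\,\d t=\frac1\alpha\int h\log\frac{g_T}{g_0}\le\frac{\DKL(h\|g_0)}{\alpha}.
\end{equation}
The uniform LSI is the condition
\begin{equation}\label{eq:lsi}
\DKL(q\|\nu[g])\le L\cdot\cI(q\|\nu[g])\qquad\text{for all }q\text{ and all }g\in\cP(M).
\end{equation}
It holds whenever $\sigma>M\|\X\|_\op$, with $L$ depending only on $(M,\tau,\sigma/\|\X\|_\op)$ \cite[Theorem 3.7(a)]{FGSW}.

EBflow uses priors $g_k=\sum_{i=1}^Kw_{k,i}\delta_{b_i}$ on an equally spaced grid $-M=b_1<\cdots<b_K=M$. With step sizes $\eta^\varphi,\eta^w$ and independent $\z_k\sim\N(0,\Id)$, it iterates
\begin{equation}\label{eq:ebflow}
\begin{aligned}
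\bphi_{k+1}&=\bphi_k-\eta^\varphi\nabla U_{g_k}(\bphi_k)+\sqrt{2\eta^\varphi}\,\z_k,\\
w_{k+1,i}&=w_{k,i}\big(1+\eta^w(D_{k,i}-1)\big),\qquad D_{k,i}=\frac1p\sum_{j=1}^p\frac{\N_\tau(\varphi_{k+1,j}-b_i)}{f_{g_k}(\varphi_{k+1,j})}.
\end{aligned}
\end{equation}

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Landscape of the marginal likelihood}

\begin{assumption}\label{assump}
For some $\rho\in(0,1]$ and every integer $k\ge1$,
\[A_k:=\sum_{i,j=1}^p(\x_i^\top\x_j)^k\ge p\,\big(\rho\|\X\|_\op^2\big)^k.\]
\end{assumption}

The quantity $A_k=\|\sum_j\x_j^{\otimes k}\|^2$ measures how strongly the $k$-th cumulant of the prior enters the law of $\y$. The following criterion is proved in Appendix \ref{sec:design}.

\begin{proposition}\label{prop:design}
Let $\|\X\|_\op=1$, $0<c_*\le1\le C_*$ and $\|\X\1\|^2\ge c_*p$. Suppose there are vectors $\{\z_j\}_{j\in\cS}$, with $\cS\subseteq\{1,\ldots,p\}$ and $|\cS|\ge c_*p$, such that
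\[\max_{j\in\cS}\|\z_j\|\le C_*,\qquad\max_{j\in\cS,\,i\le p}\big|\z_j^\top\x_i-\1\{i=j\}\big|\le\frac1{64C_*^2},\qquad\max_{|a_j|\le1}\Big\|\sum_{j\in\cS}a_j\z_j\Big\|^2\le C_*p.\]
Then Assumption \ref{assump} holds with $\rho=c_*/(8C_*^2)$.
\end{proposition}

For large $n,p$, these conditions follow from parts (a) and (b) of \cite[Assumption 3.1]{FGSW}, which do not involve $\sigma$. So every design covered by the consistency theorem of \cite{FGSW} satisfies Assumption \ref{assump} with a constant $\rho$. This includes the correlated subgaussian designs with $n\gtrsim p$ of \cite[Proposition 3.4]{FGSW}. Our class is strictly larger: the duplicated design $[\X,\X]$ is excluded there, and satisfies Assumption \ref{assump} with $\rho/2$.

Define the population objective
\[R(g)=\E_{g_*}\big[\bar F_n(g)-\bar F_n(g_*)\big]=\frac1p\DKL(P_{g_*}\|P_g).\]

\begin{theorem}\label{thm:landscape}
There is a universal constant $C_0$ with the following property. Suppose Assumption \ref{assump} holds and
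\begin{equation}\label{eq:noise}
\sigma\ge C_0M\|\X\|_\op/\rho.
\end{equation}
Then for all $g,g_*\in\cP(M)$, $\lambda\in[0,1]$ and $k\ge1$,
\begin{align}
R\big((1-\lambda)g+\lambda g_*\big)&\le\sqrt{1-\lambda}\;R(g),\label{eq:quasar}\\
\Big|\int\theta^k\,\d(g-g_*)\Big|&\le C\,k!\,(2\tau_0/\rho)^k\sqrt{R(g)}.\label{eq:growth}
\end{align}
In particular, $g_*$ is the only local minimizer of $R$ on $\cP(M)$.
\end{theorem}

The proof, in Appendix \ref{sec:landscape}, shows that the score changes little along the segment from $g$ to $g_*$. The change must be small relative to the Fisher information $I$ per coordinate along the segment. Since deconvolution is ill-posed, $I$ can be far smaller than $\delta^2$, where $\delta$ is the size of $f_{g_*}/f_g-1$. We show that at high noise $I$ still dominates $\delta^4$.

It therefore suffices to bound a squared second-order remainder by $\delta^4$ plus a small multiple of $I$. This requires fourth-moment control of the coordinates of the linear response of the posterior, which a bound on $\|\X\|_\op$ does not supply. Lemma \ref{lem:response} is the key step. It shows that the squared mass of the large response coordinates is itself controlled by $I$.

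\subsection{Convergence of the gradient flow}

\begin{theorem}\label{thm:main}
Let $g_*\in\cP(M)$, and suppose Assumption \ref{assump} and \eqref{eq:noise} hold. There is an event $\Omega$ for $\y$, of probability at least $1-p^{-10}$, on which the following holds simultaneously for all $\alpha,t,c_0>0$ and all initializations with $g_0\ge c_0/(2M)$.
\begin{enumerate}[(a)]
\item If $\tau=\tau_0$, then for a universal constant $C$,
\[\bar F_n(g_t)-F_{n,*}+\frac1p\DKL(q_t\|\nu[g_t])=\cE(t)\le\frac{C\tau^2}{t}\bigg[\cE(0)+\Big(1+\frac1{\alpha\tau^2}\Big)\log\frac{2+t/\tau^2}{c_0}\bigg]+C\xi_p.\]
Moreover $\cE(0)\le C$ if $q_0=\N(0,\tau^2\Id)$.
\item For any $\tau\in(0,\sigma/\|\X\|_\op)$, there are $C,\gamma>0$ depending only on $(M,\tau,\sigma/\|\X\|_\op)$ such that
\[\cE(t)\le\frac4{\alpha t}\log\frac{2+t}{c_0}+C(x+x^\gamma),\qquad x=\frac{1+\cE(0)}t+\xi_p.\]
\end{enumerate}
\end{theorem}

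The comparison is with the global minimum over $\cP(M)$, the bound holds at every time, and $g_*$ need not have a density. Condition \eqref{eq:noise} allows a constant signal-to-noise ratio, as does the LSI of \cite{FGSW}, but with a smaller constant. As in \cite{FGSW}, such a condition can be enforced by adding noise to $\y$. This gives an estimation guarantee at every noise level.

\begin{corollary}\label{cor:W1}
Suppose Assumption \ref{assump} holds and $\sigma>0$ is arbitrary. Add independent Gaussian noise to $\y$ to raise the noise level to $\tilde\sigma=\max(\sigma,C_0M\|\X\|_\op/\rho)$. Run \eqref{eq:flow} on the new data with $\tau=\tilde\sigma/(\sqrt2\|\X\|_\op)$, $\alpha=\tau^{-2}$, $q_0=\N(0,\tau^2\Id)$ and $g_0$ uniform. With probability at least $1-p^{-10}$, whenever $N=\min(t/\tau^2,p)\ge3$,
\[W_1(g_t,g_*)\le CM\,\frac{\log\log N}{\log N},\]
where $C$ depends only on $\rho$ and $\tilde\sigma/(M\|\X\|_\op)$.
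\end{corollary}

Once $t$ is any fixed positive power of $p$, this is the minimax rate of the sequence model \cite{WY}.

The threshold \eqref{eq:noise} must depend on the design beyond $\|\X\|_\op$. The next result shows this, and also that the design assumption of \cite{FGSW} together with the LSI does not imply global convergence.

\begin{proposition}\label{prop:trap}
For any $M,\sigma>0$, there are $g_*\in\cP(M)$, a density $g_0$ bounded away from zero, a constant $c>0$, and designs with $\|\X\|_\op^2=2$ satisfying \cite[Assumption 3.1]{FGSW}, for which the following holds. With probability tending to one, for all $\tau$ and $\alpha$, the flow started from $(\nu[g_0],g_0)$ satisfies $\inf_{t\ge0}\bar F_n(g_t)\ge\bar F_n(g_*)+c$.
\end{proposition}

If convexity is assumed instead, a dimension-free horizon needs neither Assumption \ref{assump} nor \eqref{eq:noise}.

\begin{theorem}\label{thm:convex}
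Suppose \eqref{eq:lsi} holds and $\bar F_n$ is convex on $\cK_n$. There are $C,\gamma>0$ depending only on $(L,M,\tau)$ such that for every density $h\in\cK_n$ and every $t>0$,
\[\bar F_n(g_t)-\bar F_n(h)\le\frac{2\DKL(h\|g_0)}{\alpha t}+C(x+x^\gamma),\qquad x=\frac{\cE(0)}t.\]
\end{theorem}

Thus $p\,\eps^{-3.01}$ in \eqref{eq:old} may be replaced by $\eps^{-1/\gamma}$. The factor $p$ in \eqref{eq:old} comes from requiring $q_t$ to be close to $\nu[g_t]$ in total variation. Our arguments use, and give, only closeness per coordinate.

\subsection{Convergence of EBflow}

\begin{theorem}\label{thm:ebflow}
In the setting of Theorem \ref{thm:main}(a), run \eqref{eq:ebflow} from $\bphi_0=0$ and uniform weights, with $K\ge4$ grid points, $\eta^\varphi=\tau^2K^{-2}$ and $\eta^w=K^{-5}$. On $\Omega$, for every $N\ge K^7$,
\[\frac1N\sum_{k=0}^{N-1}\E\big[\bar F_n(g_k)-F_{n,*}\,\big|\,\y\big]\le C\Big(\frac1K+\xi_p\Big).\]
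\end{theorem}

So a uniformly chosen iterate among the first $O(\eps^{-7})$ has expected error $O(\eps+\xi_p)$, whatever $n$ and $p$ are. The results of this and the preceding subsection are proved in Appendix \ref{sec:dynamics}.

\section{Discussion}\label{sec:discussion}

At high noise, the marginal likelihood has a benign global landscape, and both the flow and its single-chain implementation find the optimum in dimension-free time. Two questions remain.
\begin{enumerate}
\item (Moderate noise) Our constant $C_0$ is very large, and we have not optimized it. Below the threshold \eqref{eq:noise}, we prove convergence only after adding noise or under convexity. Proposition \ref{prop:trap} rules out a general theorem there, but particular random designs may behave better.
\item (Sharp rates) We do not claim that the floor $\xi_p$ or the iteration count $\eps^{-7}$ is optimal. The exponent $1/\gamma$ in Theorem \ref{thm:convex} can exceed $3.01$, so for fixed $p$ and very small $\eps$ the bound \eqref{eq:old} can be the better one. Theorem \ref{thm:ebflow} also uses a small ratio $\eta^w/\eta^\varphi$, whereas Theorem \ref{thm:main} allows any $\alpha$.
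\end{enumerate}

\appendix

\section{Proof of the landscape theorem}\label{sec:landscape}

\subsection{Preliminaries}\label{sec:prelim}

Take $\tau=\tau_0$, and replace $(\btheta,\X,\y)$ by $(\btheta/\tau_0,\tau_0\X/\sigma,\y/\sigma)$. Then $\sigma=\tau=1$ and $\|\X\|_\op^2=1/2$. Priors are supported on $[-m,m]$ with $m=M/\tau_0$, and \eqref{eq:noise} reads
\[m\le\kappa:=m/\rho\le\sqrt2/C_0.\]
We assume throughout that $\kappa\le1/8$ is smaller than a suitable universal constant. The constants $C$ do not depend on $C_0$.

Write $f_g=\N_1e^{v_g}$, where $v_g(x)=\log\int e^{\theta x-\theta^2/2}\d g(\theta)$. The derivatives of $v_g$ are cumulants of a law on $[-m,m]$. They are therefore bounded, and
\begin{equation}\label{eq:v}
|v_g(x)|\le m|x|+m^2,\qquad|v_g'|\le m,\qquad0\le v_g''\le m^2,\qquad|v_g'''|\le2m^3.
\end{equation}
With $\Q=\Id+\X^\top\bSigma^{-1}\X$, we have $\Id\preceq\Q\preceq2\Id$, $\|\bSigma^{-1}\X\|_\op\le\sqrt2$, and
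\begin{equation}\label{eq:U}
\nabla U_g(\bphi)=\Q\bphi-\X^\top\bSigma^{-1}\y-v_g'(\bphi),\qquad\tfrac12\Id\preceq\nabla^2U_g\preceq2\Id.
\end{equation}
Any law $\mu\propto e^{-U}$ with $\nabla^2U\succeq\frac12\Id$ satisfies \cite{BGL}
\begin{equation}\label{eq:func}
\Var_\mu(f)\le2\,\E_\mu\|\nabla f\|^2,\qquad\tfrac14W_2^2(q,\mu)\le\DKL(q\|\mu)\le\cI(q\|\mu),
\end{equation}
and $\mu(|f-\E_\mu f|\ge u)\le2e^{-u^2/4}$ for $1$-Lipschitz $f$. This applies to $\nu[g]$. The variance and tail bounds also hold for $\y\sim P_g$, since $\y=\X\bphi+\bSigma^{1/2}\z$ is a $1$-Lipschitz image of $(\bphi,\z)\sim f_g^{\otimes p}\otimes\N(0,\Id)$. Writing $\langle\cdot\rangle_g$ for the mean under $\nu[g]$,
\begin{equation}\label{eq:grady}
\nabla_\y\langle f\rangle_g=\bSigma^{-1}\X\Cov_{\nu[g]}(\bphi,f),\qquad\nabla_\y\log\frac{P_h}{P_g}=\bSigma^{-1}\X\big(\langle\bphi\rangle_h-\langle\bphi\rangle_g\big).
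\end{equation}

Fix a smooth function $\vartheta$ with $\vartheta(u)=u$ for $u\le1$, $0\le\vartheta'\le1$, and $\vartheta'(u)=0$ for $u\ge2$. Then $\min(u,1)\le\vartheta(u)\le\min(u,2)$. Define
\[\psi_{g,h}=\vartheta(f_h/f_g-1),\qquad G_n(g)=\int\psi_{g,g_*}\,\d\bar\nu[g].\]
Thus $G_n(g)$ is a truncated derivative of $-\bar F_n$ at $g$ in the direction of $g_*$. The function $\psi_{g,h}$ is a $3$-Lipschitz function of $v_h-v_g$, with $|\psi_{g,h}|\le2$ and $|\psi_{g,h}'|\le6m\le1$.

Now fix $g,g_*$. For $s\in[0,1]$ let
\[g^s=(1-s)g+sg_*,\qquad a_s=\frac{f_{g_*}-f_g}{f_{g^s}},\qquad S_s(\y)=\partial_s\log P_{g^s}(\y)=\Big\langle\sum_ja_s(\varphi_j)\Big\rangle_{g^s}.\]
Let $\E_s,\Var_s,\Cov_s$ refer to the model with prior $g^s$. Then $\E_sS_s=0$, and we set $I_s=p^{-1}\Var_s(S_s)$. Finally, put
\[\Delta_k=\int\theta^k\,\d(g_*-g),\qquad\delta=\sum_{k\ge1}\frac{e^{9k}|\Delta_k|}{\sqrt{k!}},\qquad\omega(x)=\delta\,e^{x^2/16}.\]
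By \eqref{eq:v}, $\int\omega^4f_h\le C\delta^4$ for every prior $h$.

\begin{lemma}\label{lem:envelope}
Let $s\in[0,1]$, $a=a_s$, $v=v_{g^s}$ and $\psi=\psi_{g,g_*}$. For $(h,\lambda)=(g,-s)$ or $(g_*,1-s)$,
\[|a|+|a'|+|a''|+|v_h''-v''|+\sup_{|u|\le1}|\psi''(\cdot+u)|\le C\omega,\qquad|v_h'-v'-\lambda a'|+|\psi'-a'|\le C\omega^2.\]
\end{lemma}

\begin{proof}
Let $\chi=e^{v_{g_*}}-e^{v_g}=\sum_{k\ge1}\Delta_kH_k/k!$, where $H_k$ are the Hermite polynomials. The number $H_k^{(i)}(x)/k!$ is the coefficient of $z^k$ in $z^ie^{zx-z^2/2}$. Apply Cauchy's estimate on $|z|=\sqrt k$, together with $\sqrt k|x|\le x^2/32+8k$. For $i\le2$, this bounds the coefficient by $e^{9k+x^2/32}/\sqrt{k!}$. Hence $|\chi^{(i)}(x)|\le\delta e^{x^2/32}$. Since $a=\chi e^{-v}$,
\begin{equation}\label{eq:abound}
|a^{(i)}(x)|\le C\delta\,e^{x^2/32+m|x|}\qquad\text{for }i\le2\text{ and all }s\in[0,1].
\end{equation}
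The right side is at most $C\omega(x)$, even after multiplying it by $e^{2m|x|}$ or shifting $x$ by at most $1$.

From $e^{v_h-v}=1+\lambda a$ we get
\[v_h'-v'=\lambda a'e^{v-v_h},\qquad v_h'-v'-\lambda a'=-\lambda a\,(v_h'-v').\]
These identities, the derivative of the first, and \eqref{eq:v} give the claims about $v_h$.

Next, $\psi=\vartheta(a_0)$, and $|a_0'|\le6m$ wherever $a_0\le2$. So $|\psi''|\le C(|a_0'|+|a_0''|)$. Finally, $a_0-a=s\,a_0a$ gives $\psi'-a'=(\vartheta'(a_0)-1)a_0'+s(a_0a)'$, where $|\vartheta'(a_0)-1|\le|a_0|$. The claims about $\psi$ now follow from \eqref{eq:abound}.
\end{proof}

\subsection{Information lower bound}

\begin{lemma}\label{lem:info}
For $s\in(0,1)$ and $k\ge1$, we have $|\Delta_k|/k!\le C(2/\rho)^k\sqrt{I_s}$. Moreover $\delta^4\le C\kappa^2I_s$.
\end{lemma}

\begin{proof}
Let $\mathsf M_s(z)=\int e^{z\theta}\d g^s$ and $h_{ij}=\x_i^\top\x_j$. Then $|h_{ij}|\le1/2$ and $\sum_ih_{ij}^2\le1/4$. For complex $|z|\le2$ we have $|\mathsf M_s(z)-1|\le1/2$. So $\log\mathsf M_s$ is analytic and bounded on this disc, and so is
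\[\Gamma(z)=\frac{\mathsf M_1(z)-\mathsf M_0(z)}{\mathsf M_s(z)}=\sum_{k\ge1}\Gamma_kz^k.\]
For $|z|\le1$, define $T=\sum_jT_j$ with $T_j=e^{z\x_j^\top\y}/\E_se^{z\x_j^\top\y}$. Differentiating the identity $\E_se^{z\x_j^\top\y}=e^{z^2h_{jj}/2}\prod_i\mathsf M_s(zh_{ij})$ in $s$ gives
\begin{equation}\label{eq:ST}
\E_s[S_sT]=\sum_{i,j}\Gamma(zh_{ij})=\sum_{k\ge1}A_k\Gamma_kz^k.
\end{equation}
The same identity gives
\[\E_s|T_j|^2=e^{|z|^2h_{jj}}\prod_i\frac{\mathsf M_s(2h_{ij}\operatorname{Re}z)}{|\mathsf M_s(zh_{ij})|^2}\le e^{1/2}\prod_ie^{Ch_{ij}^2}\le C,\]
because the linear terms of $\log\mathsf M_s$ cancel in each ratio. Since $\nabla_\y T=z\X(T_j)_{j\le p}$, the Poincar\'e inequality yields $\E_s|T-\E_sT|^2\le Cp$.

By Cauchy--Schwarz, \eqref{eq:ST} is at most $Cp\sqrt{I_s}$ in modulus on the unit disc. Cauchy's estimate and $A_k\ge p(\rho/2)^k$ give $|\Gamma_k|\le C(2/\rho)^k\sqrt{I_s}$. The first claim follows from $\sum_k\Delta_kz^k/k!=\Gamma(z)\mathsf M_s(z)$, since the $l$-th coefficient of $\mathsf M_s$ is at most $m^l/l!$ in modulus.

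For the second claim, we use Cauchy--Schwarz and bound one factor $|\Delta_k|$ by $2m^k$:
\[\delta^2\le\sum_{k\ge1}(2e^{18})^k\,\frac{\Delta_k^2}{k!}\le C\sqrt{I_s}\sum_{k\ge1}(4e^{18}\kappa)^k\le C\kappa\sqrt{I_s}.\qedhere\]
\end{proof}

\subsection{Linear response of the posterior}

Fix $s\in(0,1)$, use the notation of Lemma \ref{lem:envelope}, and write $\E=\E_s$. The function $a$ and its derivatives are bounded, with bounds depending on $s$. Draw $(\bphi_0,\y)$ from the model with prior $g^s$, and let $\B$ be an independent Brownian motion. For each prior $h$, let
\[\d\bphi_t^h=-\nabla U_h(\bphi_t^h)\,\d t+\sqrt2\,\d\B_t,\qquad\bphi_0^h=\bphi_0.\]
Write $\bphi_t=\bphi_t^{g^s}$. This process is stationary given $\y$, so $\bphi_t\sim f_{g^s}^{\otimes p}$ for every $t$.

Let $\J^h_{t,t'}$ solve $\partial_t\J^h_{t,t'}=-\nabla^2U_h(\bphi^h_t)\J^h_{t,t'}$ with $\J^h_{t',t'}=\Id$. By \eqref{eq:U}, $\|\J^h_{t,t'}\|_\op\le e^{-(t-t')/2}$. For smooth $W$ with bounded gradient, as $t\to\infty$,
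\begin{equation}\label{eq:HS}
\E[\bphi_t^h\mid\y]\to\langle\bphi\rangle_h,\qquad\E\Big[\int_0^t\J^h_{t,t'}\nabla W(\bphi^h_{t'})\,\d t'\,\Big|\,\y\Big]\to\Cov_{\nu[h]}(\bphi,W).
\end{equation}
The first limit holds because the diffusion is contractive. The second is the Helffer--Sj\"ostrand representation \cite{HS}. To verify it, let $\mathsf P_u$ be the semigroup of the diffusion. By the Markov property, the $j$-th coordinate of the left side is $\int_0^t\E[(\nabla\mathsf P_u\varphi_j\cdot\nabla W)(\bphi^h_{t-u})\mid\y]\,\d u$. By dominated convergence this tends to $\int_0^\infty\langle\nabla\mathsf P_u\varphi_j\cdot\nabla W\rangle_h\,\d u=\Cov_{\nu[h]}(\varphi_j,W)$.

With $\J=\J^{g^s}$, define the response $\br_t=\int_0^t\J_{t,t'}a'(\bphi_{t'})\,\d t'$. It is bounded uniformly in $t$, and solves
\begin{equation}\label{eq:r}
\dot\br_t=-\Q\br_t+v''(\bphi_t)\br_t+a'(\bphi_t).
\end{equation}
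We measure its coordinates with the function $\Phi(x)=x^4/(1+x^2)$. Both $\Phi$ and $\Phi(\sqrt{\cdot}\,)$ are convex, and
\[\tfrac12\min(x^2,x^4)\le\Phi(x)\le\min(x^2,x^4),\qquad\Phi(\lambda x)\le\max(\lambda^2,\lambda^4)\Phi(x).\]
Consequently $\Phi(x+x')\le8\Phi(x)+8\Phi(x')$.

The next lemma is a higher integrability estimate obtained by absorbing a small perturbation, in the spirit of Meyers \cite{Meyers}.

\begin{lemma}\label{lem:response}
We have $\displaystyle\Psi:=\limsup_{t\to\infty}\frac1p\sum_{j=1}^p\E\,\Phi(r_{t,j})\le CI_s$.
\end{lemma}

\begin{proof}
{\bf Step 1: Means.} Let $W=\sum_ja(\varphi_j)$, so that $\E[W\mid\y]=S_s$. By \eqref{eq:HS} and the law of total covariance,
\[\E\,r_{t,j}\to\Cov_s(\varphi_j,W)-\Cov_s(\varphi_j,S_s)=\Delta_1-\Cov_s(\varphi_j,S_s).\]
The $\varphi_j$ are independent with variance at most $2$. Bessel's inequality therefore gives $\sum_j\Cov_s(\varphi_j,S_s)^2\le2pI_s$. As $|\Delta_1|\le\delta$,
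\begin{equation}\label{eq:means}
\lim_{t\to\infty}\frac1p\sum_j\Phi(\E\,r_{t,j})\le C(\delta^4+I_s).
\end{equation}

{\bf Step 2: Fluctuations.} Write $\bphi_0=\mathsf T(\z_0)$ and $\y=\X\bphi_0+\bSigma^{1/2}\z_1$. Here $\z_0,\z_1$ are standard Gaussian, and $\mathsf T$ is the smooth increasing map taking $\N_1$ to $f_{g^s}$. Since $(-\log f_{g^s})''\ge1/2$, Caffarelli's contraction theorem \cite{Caffarelli} gives $\mathsf T'\le\sqrt2$.

The noise in the diffusion is additive, so $\bphi_t$ and $\br_t$ are $C^1$ functions of the Gaussian element $Z=(\z_0,\z_1,\B|_{[0,t]})$. Let $\mathsf D$ denote the derivative at $Z$ in the direction of an independent copy $\tilde Z$. The Maurey--Pisier inequality \cite{Pisier86} states that
\begin{equation}\label{eq:MP}
\E\,\Phi(r_{t,j}-\E\,r_{t,j})\le\E\,\Phi\big(\tfrac\pi2\mathsf Dr_{t,j}\big).
\end{equation}
(It follows by integrating the derivative along $Z\sin u+\tilde Z\cos u$ for $u\in[0,\pi/2]$, and using Jensen's inequality and rotation invariance.)

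Let $\bzeta_t=\mathsf D\bphi_t$. Then $\bzeta_0=\mathsf T'(\z_0)\tilde\z_0$ and
\[\bzeta_t=\J_{t,0}\bzeta_0+\int_0^t\J_{t,t'}\X^\top\bSigma^{-1}(\X\bzeta_0+\bSigma^{1/2}\tilde\z_1)\,\d t'+\sqrt2\int_0^t\J_{t,t'}\,\d\tilde\B_{t'}.\]
Given $Z$, this is a centered Gaussian vector with covariance at most $C\Id$. Differentiating \eqref{eq:r} gives
\[\mathsf D\br_t=\int_0^t\J_{t,t'}\diag(\bw_{t'})\bzeta_{t'}\,\d t',\qquad\bw_t=v'''(\bphi_t)\br_t+a''(\bphi_t).\]

Fix $t'\le t$ and put $\mathbf O=e^{(t-t')/2}\J_{t,t'}$. This matrix is a contraction, so all row and column sums of $(O_{ji}^2)$ are at most $1$. Given $Z$, the $j$-th coordinate of $\mathbf O\diag(\bw_{t'})\bzeta_{t'}$ is a centered Gaussian with variance at most $C\sum_iO_{ji}^2w_{t',i}^2$. Using the scaling bound for $\Phi$ and then the convexity of $\Phi(\sqrt{\cdot}\,)$,
\[\sum_j\E\big[\Phi\big((\mathbf O\diag(\bw_{t'})\bzeta_{t'})_j\big)\,\big|\,Z\big]\le C\sum_j\Phi\Big(\Big(\sum_iO_{ji}^2w_{t',i}^2\Big)^{1/2}\Big)\le C\sum_i\Phi(w_{t',i}).\]
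By \eqref{eq:v} and Lemma \ref{lem:envelope}, $\Phi(w_{t,i})\le Cm^6\Phi(r_{t,i})+C\omega(\varphi_{t,i})^4$. Applying Jensen's inequality in \eqref{eq:MP} with the sub-probability measure $\frac12e^{-(t-t')/2}\d t'$, we obtain
\[\frac1p\sum_j\E\,\Phi(r_{t,j}-\E\,r_{t,j})\le C\int_0^te^{-(t-t')/2}\Big(\frac{m^6}p\sum_i\E\,\Phi(r_{t',i})+\delta^4\Big)\d t'.\]
Together with \eqref{eq:means}, this gives $\Psi\le C(I_s+\delta^4)+Cm^6\Psi$. Since $\Psi<\infty$ and $m$ is small, Lemma \ref{lem:info} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:score}
Let $\Theta(\y)=pG_n(g)$ and $\Lambda(\y)=\log(P_{g_*}(\y)/P_g(\y))$. For $s\in(0,1)$,
\[\Var_s(\Theta-S_s)+\Var_s(\Lambda-S_s)\le C\kappa\,pI_s.\]
\end{lemma}

\begin{proof}
For a process $\be_t$ in $\R^p$, write $\tn{\be}^2=\limsup_{t\to\infty}p^{-1}\E\|\be_t\|^2$. We use two elementary facts.
\begin{enumerate}[(i)]
\item If $\be_0=0$ and $\dot\be_t=-\mathbf H_t\be_t+\bu_t$, with $\mathbf H_t\succeq\frac12\Id$ and $\bu_t$ bounded, then $\tn{\be}\le2\tn{\bu}$. Indeed, $\|\be_t\|\le\int_0^te^{-(t-t')/2}\|\bu_{t'}\|\d t'$.
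\item Suppose $|u|\le C\omega|x|$ when $|x|\le1$, and $|u|\le Cm|x|$ when $|x|>1$. Then $u^2\le C(\kappa\Phi(x)+\omega^4/\kappa)$. Indeed, $\omega^2x^2\le\kappa x^4+\omega^4/\kappa$ and $m^2\le\kappa$.
\end{enumerate}

{\bf Step 1: Linearizing the diffusions.} For $(h,\lambda)$ as in Lemma \ref{lem:envelope}, let $\be^h=\bphi^h-\bphi-\lambda\br$. By \eqref{eq:U} and \eqref{eq:r}, we have $\dot\be^h=-[\nabla U_h(\bphi^h)-\nabla U_h(\bphi+\lambda\br)]+\bu$, where
\[\bu=\big[v_h'(\bphi+\lambda\br)-v_h'(\bphi)-\lambda v_h''(\bphi)\br\big]+\lambda(v_h''-v'')(\bphi)\br+(v_h'-v'-\lambda a')(\bphi).\]
This has the form (i), with $\mathbf H_t$ an average of $\nabla^2U_h$. In coordinate $j$, the first term of $\bu$ is at most $m^2\min(r_j^2,|r_j|)$ in modulus, by \eqref{eq:v}. The second satisfies (ii) with $x=r_j$. The third is at most $C\omega(\varphi_j)^2$. Hence $u_j^2\le C(\kappa\Phi(r_j)+\omega(\varphi_j)^4/\kappa)$, and Lemmas \ref{lem:info} and \ref{lem:response} give
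\begin{equation}\label{eq:lin1}
\tn{\be^h}^2\le C(\kappa\Psi+\delta^4/\kappa)\le C\kappa I_s.
\end{equation}

{\bf Step 2: Comparing the responses.} Let $\br^g_t=\int_0^t\J^g_{t,t'}\psi'(\bphi^g_{t'})\d t'$. Then $\br^g-\br$ has the form (i), with $\mathbf H_t=\nabla^2U_g(\bphi_t^g)$ and
\[\bu=\big[v_g''(\bphi^g)-v_g''(\bphi)\big]\br+(v_g''-v'')(\bphi)\br+\big[\psi'(\bphi^g)-\psi'(\bphi)\big]+(\psi'-a')(\bphi).\]
Put $d_j=\varphi_j^g-\varphi_j=-sr_j+e_j^g$, so that $\Phi(d_j)\le8\Phi(r_j)+8(e_j^g)^2$. In coordinate $j$, the square of the first term is at most
\[m^4\min(d_j^2,1)\,r_j^2\le2m^4\big(\Phi(r_j)+\Phi(d_j)\big).\]
The second term satisfies (ii) with $x=r_j$. The third satisfies (ii) with $x=d_j$, by Lemma \ref{lem:envelope} and $|\psi'|\le6m$. The fourth is at most $C\omega(\varphi_j)^2$. Therefore
\begin{equation}\label{eq:lin2}
\tn{\br^g-\br}^2\le C\big(\kappa\Psi+\kappa\tn{\be^g}^2+\delta^4/\kappa\big)\le C\kappa I_s.
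\end{equation}

{\bf Step 3: Conclusion.} Note that $\be^{g_*}-\be^g=\bphi^{g_*}-\bphi^g-\br$. By \eqref{eq:grady} and \eqref{eq:HS},
\[\nabla_\y(\Theta-S_s)=\bSigma^{-1}\X\lim_{t\to\infty}\E[\br_t^g-\br_t\mid\y],\qquad\nabla_\y(\Lambda-S_s)=\bSigma^{-1}\X\lim_{t\to\infty}\E[\be_t^{g_*}-\be_t^g\mid\y].\]
By Fatou's lemma, Jensen's inequality, \eqref{eq:lin1} and \eqref{eq:lin2}, both gradients have mean squared norm at most $C\kappa pI_s$. The Poincar\'e inequality for $P_{g^s}$ gives the lemma.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:landscape}]
Let $I=\int_0^1I_s\,\d s$, which is finite because $I_s\le\int a_s^2f_{g^s}\le C\delta^2$. For $Y\in\{\Theta,\Lambda\}$,
\[\E_1Y-\E_0Y=\int_0^1\Cov_s(S_s,Y)\,\d s=pI+\int_0^1\Cov_s(S_s,Y-S_s)\,\d s.\]
By Lemma \ref{lem:score}, the last integral is at most $C\sqrt\kappa\,pI$ in modulus.

We have $\E_1\Lambda=pR(g)$ and $\E_0\Lambda\le0$. Also $\int a_0f_g=0$ and $a_0-\psi\le(a_0-1)_+\le a_0^4$, so
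\[p^{-1}\E_0\Theta=\int\psi f_g\ge-C\delta^4\ge-C\kappa^2I.\]
For small $\kappa$, it follows that $R(g)\le\frac43I$ and
\begin{equation}\label{eq:key}
\E_{g_*}G_n(g)\ge\tfrac23I\ge\tfrac12R(g).
\end{equation}

Now apply \eqref{eq:key} with $g^\lambda$ in place of $g$, for $\lambda\in(0,1)$. Since $(1-\lambda)a_\lambda=f_{g_*}/f_{g^\lambda}-1\ge\psi_{g^\lambda,g_*}$,
\[-\frac{\d}{\d\lambda}R(g^\lambda)=\E_{g_*}\int a_\lambda\,\d\bar\nu[g^\lambda]\ge\frac{\E_{g_*}G_n(g^\lambda)}{1-\lambda}\ge\frac{R(g^\lambda)}{2(1-\lambda)}.\]
The function $R$ is weakly continuous by dominated convergence, so integrating gives \eqref{eq:quasar}.

The same display gives $R(g)\ge\int_0^{1/2}\E_{g_*}G_n(g^\lambda)\,\d\lambda$. The moments of $g_*$ and $g^\lambda$ differ by $(1-\lambda)\Delta_k$. By \eqref{eq:key} and Lemma \ref{lem:info}, the integrand is thus at least $c\,((\rho/2)^k\Delta_k/k!)^2$. This is \eqref{eq:growth} in the present units.
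\end{proof}

\subsection{Verifying the design assumption}\label{sec:design}

\begin{proof}[Proof of Proposition \ref{prop:design}]
First, $A_1=\|\X\1\|^2\ge c_*p$. For $j\in\cS$ we have $\|\x_j\|\ge1/(2C_*)$, so $A_2\ge c_*p/(2C_*)^4$. Let $k\ge3$ and $j\in\cS$. Since $\sum_i(\z_j^\top\x_i)^2\le C_*^2$,
\[\sum_i(\z_j^\top\x_i)^k\ge(3/4)^k-(64C_*^2)^{-(k-2)}C_*^2\ge(3/4)^k-4^{-k}\ge2^{-k}.\]
Hence $\langle\sum_i\x_i^{\otimes k},\sum_{j\in\cS}\z_j^{\otimes k}\rangle\ge c_*p\,2^{-k}$.

Grothendieck's inequality for a positive semidefinite matrix $(B_{ij})$ states that
\[\sum_{i,j}B_{ij}\langle\bu_i,\bu_j\rangle\le\frac\pi2\max_j\|\bu_j\|^2\max_{|a_j|\le1}\sum_{i,j}B_{ij}a_ia_j\]
for vectors $\bu_j$ in any Hilbert space (see \cite{Pisier12}). With $B_{ij}=\z_i^\top\z_j$ and $\bu_j=\z_j^{\otimes(k-1)}$, it gives $\|\sum_{j\in\cS}\z_j^{\otimes k}\|^2\le2C_*^{2k}p$. By Cauchy--Schwarz, $A_k\ge\frac12c_*^2p\,(4C_*^2)^{-k}\ge p\rho^k$.
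\end{proof}

\section{Analysis of algorithm dynamics}\label{sec:dynamics}

Appendices \ref{sec:net}, \ref{sec:flowproof} and \ref{sec:ebflowproof} use the normalization of Appendix \ref{sec:prelim}. It replaces $(t,\alpha,\eta^\varphi)$ by $(t/\tau_0^2,\alpha\tau_0^2,\eta^\varphi/\tau_0^2)$, and leaves $\cE$ and $R$ unchanged.

\subsection{Covering net}\label{sec:net}

\begin{lemma}\label{lem:uniform}
There is an event $\Omega$ of probability at least $1-p^{-10}$ on which $\|\X^\top\bSigma^{-1}\y\|^2\le Cp$ and, for all priors $g,h$,
\begin{gather}
\frac1p\DKL(\N(0,\Id)\|\nu[g])+\int x^2\,\d\bar\nu[g]\le C,\qquad|\bar F_n(g)-\bar F_n(h)|\le C\sup_x\frac{|v_g(x)-v_h(x)|}{1+x^2},\label{eq:u1}\\
|\bar F_n(g)-F_{n,*}-R(g)|\le C\xi_p,\qquad\bar F_n(g)-F_{n,*}\le2G_n(g)+C\xi_p.\label{eq:u2}
\end{gather}
\end{lemma}

\begin{proof}
Let $V=1+\|\X^\top\bSigma^{-1}\y\|^2/p$. Then $\E V\le C$, because $\X$ has rank at most $p$. By concentration, $V\le C$ with probability at least $1-p^{-10}/2$.

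By \eqref{eq:U}, $\cI(\N(0,\Id)\|\nu[g])\le CpV$. So \eqref{eq:func} gives the first bound in \eqref{eq:u1}, with $CV$ in place of $C$. Jensen's inequality gives $\bar F_n(h)-\bar F_n(g)\le\int(v_g-v_h)\d\bar\nu[g]$, and hence the second bound, again with $CV$. Also, by \eqref{eq:func},
\begin{equation}\label{eq:W2}
W_2^2(\nu[g],\nu[h])\le4p\int(v_g'-v_h')^2\,\d\bar\nu[g].
\end{equation}
By the Lipschitz properties of $\psi_{g,g_*}$, we conclude that for every $\y$,
\begin{equation}\label{eq:cont}
|\bar F_n(g)-\bar F_n(h)|+|G_n(g)-G_n(h)|\le CV\Big(|v_g(0)-v_h(0)|+\sup_x\frac{|v_g'(x)-v_h'(x)|}{1+|x|}\Big).
\end{equation}

Write $\xi=\xi_p$. Classify the priors $g$ by the integer $\lfloor v_g(0)/\xi\rfloor$ and the integers $\lfloor v_g'(x)/\xi\rfloor$ for $x\in\xi\mathbb Z\cap[-1/\xi,1/\xi]$. The latter form a nondecreasing sequence of length at most $C/\xi^2$, taking values in a fixed set of size at most $C/\xi$. So there are at most $\exp(C\xi^{-1}\log p)=\exp(Cp\xi^2)$ classes. Within a class, $|v_g'-v_h'|\le C\xi$ on $[-1/\xi,1/\xi]$, and $|v_g'-v_h'|\le2m\le\xi|x|$ outside this interval. Hence \eqref{eq:cont} is at most $CV\xi$ within a class, and its expectation is at most $C\xi$.

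For fixed $g$, both $\bar F_n(g)-\bar F_n(g_*)$ and $G_n(g)$ are $C/\sqrt p$-Lipschitz in $\y$, by \eqref{eq:grady}, \eqref{eq:func} and \eqref{eq:W2}. Apply concentration to one prior from each class and take a union bound, noting that $p\xi^2\ge\log p$. With probability at least $1-p^{-10}$, we get $V\le C$ and
\[\sup_g|\bar F_n(g)-\bar F_n(g_*)-R(g)|+\sup_g|G_n(g)-\E_{g_*}G_n(g)|\le C\xi.\]
Now \eqref{eq:u2} follows from $\min_gR(g)=0$ and \eqref{eq:key}.
\end{proof}

Call a prior $h$ \emph{$\eps$-close} if it can be coupled with $g_*$ so that $|\theta-\theta'|\le\eps$ almost surely. In that case $|v_h(x)-v_{g_*}(x)|\le\eps(1+|x|)$. Lemma \ref{lem:uniform} then gives, on $\Omega$ and for all $g$,
\begin{equation}\label{eq:gap}
\bar F_n(g)-F_{n,*}\le2\int\psi_{g,h}\,\d\bar\nu[g]+C(\xi_p+\eps).
\end{equation}

\subsection{Global convergence of the joint flow}\label{sec:flowproof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
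Fix $T>0$ and let $\eps=1/(2+T)$. Let $h$ be the law of $(1-\eps)\theta+\eps\theta'$, where $\theta\sim g_*$ and $\theta'$ is independent and uniform on $[-m,m]$. Then $h$ is $\eps$-close and has density at most $1/(2m\eps)$. Therefore
\begin{equation}\label{eq:KLh}
\DKL(h\|g_0)\le\log\big((2+T)/c_0\big).
\end{equation}

By \eqref{eq:func}, $p^{-1}\DKL(q_t\|\nu[g_t])\le\cI(t)$ and $W_1(\bar q_t,\bar\nu[g_t])\le2\sqrt{\cI(t)}$. The function $\psi_{g_t,h}$ is $1$-Lipschitz and is at most $f_h/f_{g_t}-1$. So \eqref{eq:gap} gives
\[\cE(t)\le\cI(t)+4\sqrt{\cI(t)}+2\int\Big(\frac{f_h}{f_{g_t}}-1\Big)\d\bar q_t+C(\xi_p+\eps).\]
We use $4\sqrt{\cI(t)}\le\frac12(1+t)\cI(t)+8/(1+t)$. By \eqref{eq:dissip},
\[\int_0^T\cI(t)\,\d t\le\cE(0),\qquad\int_0^Tt\,\cI(t)\,\d t=\int_0^T\!\!\int_s^T\cI(t)\,\d t\,\d s\le\int_0^T\cE(s)\,\d s.\]
Integrating over $[0,T]$ and applying \eqref{eq:mirror} and \eqref{eq:KLh}, we obtain
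\[\frac12\int_0^T\cE(t)\,\d t\le\frac32\cE(0)+8\log(1+T)+\frac2\alpha\log\frac{2+T}{c_0}+C(T\xi_p+1).\]
Since $\cE$ is nonincreasing, the left side is at least $T\cE(T)/2$. This proves the rate. The bound on $\cE(0)$ follows from \eqref{eq:u1} and \eqref{eq:v}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:W1}]
The new data satisfy \eqref{eq:noise}. For these data, Theorem \ref{thm:main}(a) and \eqref{eq:u2} give $R(g_t)\le CN^{-1/4}$. By \cite[Proposition 1]{KV}, two laws on $[-1,1]$ whose vectors of first $k$ moments are at Euclidean distance $\eta$ are at $W_1$-distance at most $C/k+C3^k\eta$. With \eqref{eq:growth}, this gives
\[W_1(g_t,g_*)/M\le C/k+(C'k)^kN^{-1/8},\]
where $C'$ depends only on $\rho$ and $m$. For large $N$, take $k=\lfloor\log N/(20\log\log N)\rfloor$. For bounded $N$, use $W_1\le2M$.
\end{proof}

\subsection{Dimension-free bounds under an LSI}

In this subsection $\tau$ is arbitrary, and we use the original units.

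\begin{lemma}\label{lem:ode}
Assume \eqref{eq:lsi}. Let $h$ be a density on $[-M,M]$, let $\xi\ge0$, and let $D:[0,T]\to\R$ be bounded and measurable. Suppose that
\[\bar F_n(g_t)-\bar F_n\big((1-\lambda)g_t+\lambda h\big)\ge\lambda D(t)-\xi\qquad\text{for all }t\in[0,T],\ \lambda\in[0,\tfrac12].\]
Then, for some $C,\gamma>0$ depending only on $(L,M,\tau)$,
\[\frac1T\int_0^TD(t)\,\d t\le\frac{2\DKL(h\|g_0)}{\alpha T}+C(x+x^\gamma),\qquad x=\xi+\frac{\cE(0)}T.\]
\end{lemma}

\begin{proof}
Fix $t$ with $\cI(t)<\infty$. Put $h_\lambda=(1-\lambda)g_t+\lambda h$ and $r=f_h/f_{g_t}$. Then $|r'|\le(2M/\tau^2)r$, and $r$ is $\bar q_t$-integrable. Define
\[\ell_\lambda=\log(1+\lambda(r-1)),\qquad u_\lambda=\partial_\lambda\ell_\lambda,\qquad B(\lambda)=\lambda D(t)-\int\ell_\lambda\,\d\bar q_t+\lambda^2.\]
The function $B$ is continuous on $[0,\frac12]$, and $B''(\lambda)=2+\int u_\lambda^2\,\d\bar q_t$ in the interior.

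The identity $r/(1+\lambda(r-1))=1+(1-\lambda)u_\lambda$ shows that the spatial derivative of $\ell_\lambda$ satisfies $(\ell_\lambda')^2\le8M^2\tau^{-4}\lambda^2(1+u_\lambda^2)$. By \eqref{eq:gibbs} and the LSI for $\nu[h_\lambda]$,
\begin{align*}
\lambda D(t)-\xi&\le F_n(q_t,g_t)-F_n(q_t,h_\lambda)+\frac1p\DKL(q_t\|\nu[h_\lambda])\\
&\le\int\ell_\lambda\,\d\bar q_t+2L\,\cI(t)+2L\int(\ell_\lambda')^2\,\d\bar q_t.
\end{align*}
With $\eta=\xi+2L\,\cI(t)$ and $C_1=\max(1,16LM^2/\tau^4)$, this implies
\[B(\lambda)-\eta\le C_1\lambda^2B''(\lambda).\]

Choose $\beta>1$ with $C_1\beta(\beta-1)=1$, and let $w(\lambda)=B(\lambda)-\eta-(1+D(t)/2)(2\lambda)^\beta$. Then $w\le C_1\lambda^2w''$, so $w$ has no positive interior maximum. Also $w(0)\le0$, and $w(\frac12)\le0$ because $\ell_{1/2}\ge-\log2$. Hence $w\le0$ on $[0,\frac12]$.

Set $\mu=(2\lambda)^{\beta-1}$. Dividing $w(\lambda)\le0$ by $\lambda$ and using $\ell_\lambda\le\lambda(r-1)$, we get
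\[(1-\mu)D(t)\le\int(r-1)\,\d\bar q_t+\frac{\xi+2L\,\cI(t)}\lambda+2\mu.\]
Let $\lambda_0$ be the value of $\lambda$ for which $\mu=1/2$. For a fixed $\lambda\le\lambda_0$, average over $t$ and use \eqref{eq:dissip} and \eqref{eq:mirror}:
\[\frac1T\int_0^TD(t)\,\d t\le\frac{2\DKL(h\|g_0)}{\alpha T}+C\Big(\frac x\lambda+\lambda^{\beta-1}\Big).\]
Take $\lambda=\min(\lambda_0,x^{1/\beta})$, or let $\lambda\to0$ if $x=0$. This gives the claim with $\gamma=1-1/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
By \eqref{eq:dissip} and \eqref{eq:lsi},
\begin{equation}\label{eq:last}
\bar F_n(g_T)\le F_n(q_T,g_T)\le\frac1T\int_0^TF_n(q_t,g_t)\,\d t\le\frac1T\int_0^T\bar F_n(g_t)\,\d t+\frac{L\,\cE(0)}T.
\end{equation}
Also $g_t\in\cK_n$ for all $t$, by \eqref{eq:dissip}. By convexity, Lemma \ref{lem:ode} applies with $\xi=0$ and $D(t)=\bar F_n(g_t)-\bar F_n(h)$. Combining it with \eqref{eq:last} gives the theorem.
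\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Condition \eqref{eq:noise} implies \eqref{eq:lsi}. The functions $\bar F_n$ and $R$ do not depend on $\tau$, so the bounds on them in Lemma \ref{lem:uniform} still apply.

Take $h$ and $\eps=1/(2+T)$ as in part (a). Mixing both $h$ and $g_*$ with $g_t$ in the same proportion cannot increase $|v_h-v_{g_*}|$. By \eqref{eq:u1}, the values of $\bar F_n$ at $(1-\lambda)g_t+\lambda h$ and at $(1-\lambda)g_t+\lambda g_*$ therefore differ by at most $C\eps$. By \eqref{eq:u2}, \eqref{eq:quasar} and $1-\sqrt{1-\lambda}\ge\lambda/2$,
\[\bar F_n(g_t)-\bar F_n\big((1-\lambda)g_t+\lambda h\big)\ge\lambda R(g_t)/2-C(\xi_p+\eps).\]
Apply Lemma \ref{lem:ode} with $D(t)=R(g_t)/2$. The claim follows from \eqref{eq:KLh}, \eqref{eq:last} and $\bar F_n(g_t)-F_{n,*}\le2D(t)+C\xi_p$.
\end{proof}

\subsection{The single-chain algorithm}\label{sec:ebflowproof}

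Step 1 below is a regret bound for a multiplicative update of Soft-Bayes type \cite{OLL}. Step 3 uses the usual synchronous coupling for the unadjusted Langevin algorithm \cite{Dalalyan}.

\begin{proof}[Proof of Theorem \ref{thm:ebflow}]
Condition on $\y\in\Omega$. Write $\eta=K^{-2}$ and $\beta=K^{-5}$ for the two step sizes, and $\hat q_k=p^{-1}\sum_j\delta_{\varphi_{k,j}}$. Let $h$ be $g_*$ rounded to the nearest grid point. It is $K^{-1}$-close.

{\bf Step 1: Regret.} Let $\pi_i=(1-K^{-1})h(\{b_i\})+K^{-2}$, which is a probability vector. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
\[\log\frac{w_{k+1,i}}{w_{k,i}}\ge\beta\big(\min(D_{k,i},3K^2)-1\big)-9\beta^2K^4.\]
Because $\pi_i\ge K^{-2}$,
\[\sum_i\pi_i\min(D_{k,i},3K^2)\ge\min\Big(\sum_i\pi_iD_{k,i},\,3\Big)\ge\int\min\Big(\frac{f_h}{f_{g_k}},3\Big)\d\hat q_{k+1}-\frac3K.\]
The last integrand is at least $1+\psi_{g_k,h}$. Summing over $k<N$, and using $\sum_i\pi_i\log(w_{N,i}/w_{0,i})\le\log K$, gives
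\begin{equation}\label{eq:regret}
\frac1N\sum_{k<N}\int\psi_{g_k,h}\,\d\hat q_{k+1}\le\frac{\log K}{\beta N}+9\beta K^4+\frac3K\le\frac CK.
\end{equation}

{\bf Step 2: The prior moves slowly.} Let $s_k=\max_i|\log(w_{k+1,i}/w_{k,i})|$. Each log-weight starts at $-\log K$, is never positive, and decreases by at most $2\beta$ per step. Its total variation over $N$ steps is thus at most $\log K+4\beta N$. Hence
\begin{equation}\label{eq:slow}
\frac1N\sum_{k<N}s_k\le K\Big(\frac{\log K}N+4\beta\Big)\le5K^{-4}.
\end{equation}
Clearly $|v_{g_{k+1}}-v_{g_k}|\le s_k$. Also $|v_{g_{k+1}}'-v_{g_k}'|\le s_k$. Indeed, when the log-weights are interpolated linearly, the derivative of $v_g'(x)$ is the covariance of $\theta$ with a function bounded by $s_k$.

{\bf Step 3: The chain tracks the posterior.} By \eqref{eq:U},
\[\bphi_{k+1}=(\Id-\eta\Q)\bphi_k+\eta\big(\X^\top\bSigma^{-1}\y+v_{g_k}'(\bphi_k)\big)+\sqrt{2\eta}\,\z_k.\]
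So $\bphi_k$ is a centered Gaussian vector with covariance at most $2\Id$, plus a vector of norm at most $C\sqrt p$. In particular $\E\|\bphi_k\|\le C\sqrt p$.

Fix $K^3\le k<N$. Put $k_0=k+1-K^3$, $g=g_{k_0}$ and $\bar s_k=\sum_{l=k_0}^{k-1}s_l$. Given $\z_0,\ldots,\z_{k_0-1}$, which determine $g$, start a stationary Langevin diffusion for $\nu[g]$. Drive it by a Brownian motion whose increments over successive intervals of length $\eta$ are $\sqrt\eta\,\z_l$ for $l\ge k_0$. Let $\tilde\bphi_l$ be its value at time $(l-k_0)\eta$.

The map $\nabla U_g$ is $2$-Lipschitz, and $\langle\|\nabla U_g\|^2\rangle_g=\langle\Delta U_g\rangle_g\le2p$. Therefore
\[\tilde\bphi_{l+1}=\tilde\bphi_l-\eta\nabla U_g(\tilde\bphi_l)+\sqrt{2\eta}\,\z_l+\be_l,\qquad\E\|\be_l\|\le C\eta^{3/2}\sqrt p.\]
The map $\bphi\mapsto\bphi-\eta\nabla U_g(\bphi)$ is $(1-\eta/2)$-Lipschitz. By Step 2, $\|\nabla U_{g_l}-\nabla U_g\|\le\sqrt p\,\bar s_k$ for $k_0\le l\le k$. Iterating over these $K^3$ steps gives
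\[p^{-1/2}\,\E\|\bphi_{k+1}-\tilde\bphi_{k+1}\|\le C\big(e^{-K/2}+\sqrt\eta+\E\bar s_k\big).\]
The function $\psi_{g,h}$ is $1$-Lipschitz, $|\psi_{g_k,h}-\psi_{g,h}|\le3\bar s_k$, and $\tilde\bphi_{k+1}$ has conditional law $\nu[g]$. Hence
\[\E\int\psi_{g_{k_0},h}\,\d\bar\nu[g_{k_0}]\le\E\int\psi_{g_k,h}\,\d\hat q_{k+1}+C\big(K^{-1}+\E\bar s_k\big).\]

Sum over $k$ and divide by $N$. By \eqref{eq:slow}, $N^{-1}\sum_k\bar s_k\le5/K$. The $O(K^3)$ indices omitted on either side contribute at most $CK^3/N$, since $|\psi_{g,h}|\le2$. So \eqref{eq:regret} gives $N^{-1}\sum_{k<N}\E\int\psi_{g_k,h}\,\d\bar\nu[g_k]\le C/K$. The theorem now follows from \eqref{eq:gap}.
\end{proof}

\subsection{A spurious basin}

\begin{proof}[Proof of Proposition \ref{prop:trap}]
Let $\beta\in(0,1)$ be a small rational number. Let $\X$ be block diagonal, with $\beta p$ blocks $(1)$ and $(1-\beta)p/2$ blocks $(1,-1)\in\R^{1\times2}$, along a sequence of $p$ for which these numbers are integers. Then $\|\X\|_\op^2=2$, $\|\X\|_{\mathrm F}^2=p$ and $\|\X\1\|^2=\beta p$. So \cite[Assumption 3.1]{FGSW} holds, with $\cS$ the set of singleton blocks and $\z_j=\x_j$.

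Take $g_*=\frac13\delta_{-M}+\frac23\delta_M$, and write $\check g$ for the reflection of $g$ about $0$. Then $R=\beta R_1+\frac{1-\beta}2R_2$, where
\[R_1(g)=\DKL(\N_\sigma*g_*\|\N_\sigma*g),\qquad R_2(g)=\DKL(\N_\sigma*g_**\check g_*\|\N_\sigma*g*\check g).\]
Both are continuous on the compact space $(\cP(M),W_1)$, and $R_1$ vanishes only at $g_*$. If $R_2(g)=0$, then $g*\check g$ is supported on $\{0,\pm2M\}$ and has mass $2/9$ at $2M$. Hence $R_2$ vanishes exactly at $g_*$ and $\check g_*$, which are at distance $2M/3$.

Let $\mathcal B$ be the closed $W_1$-ball of radius $M/3$ about $\check g_*$, and $\mathcal B'$ the sphere of this radius. Then $\min_{\mathcal B'}R_2>0$, so for small $\beta$ we have $R(\check g_*)<\min_{\mathcal B'}R$. By continuity, there is a density $g_0\in\mathcal B\setminus\mathcal B'$, bounded away from zero, with $R(g_0)<\min_{\mathcal B'}R$.

The uniform law of large numbers on a compact parameter space gives
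\[\sup_{g\in\cP(M)}|\bar F_n(g)-\bar F_n(g_*)-R(g)|\to0\quad\text{in probability}.\]
With $q_0=\nu[g_0]$, \eqref{eq:dissip} gives $\bar F_n(g_t)\le\bar F_n(g_0)$. So with probability tending to one, the continuous path $g_t$ never meets $\mathcal B'$. It then stays in $\mathcal B$, where $R\ge\beta\min_{\mathcal B}R_1>0$.
\end{proof}

\end{document}
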